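# Budget-Free Regret Under Adversarial Resource Constraints: Balanced Spending Plans Are the Hardest!

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which spending plans are hard to follow. In online resource allocation with $T$ rounds, $m$ resources and adversarially changing distributions, known regret bounds deteriorate when the plan is imbalanced or the budget is small. We show that neither effect is intrinsic. A convex program assigns to every plan an *index* of at most $2\sqrt{mT}$, and a closed-form pricing rule has expected regret at most this index, for every budget and even for unbounded costs. With unbounded costs, the index equals the minimax regret of *every* plan up to an absolute constant, and up to a factor $1-O(m^{-1/2})$ when the resources share one spending curve. Balancing a plan never lowers its index. For costs in $[0,1]$, the constant-factor characterization persists for plans that spend at most $1/2$ per round. We also find the worst-case rate for all $T$, $m$ and budgets $B\le T/2$; it is $(2-o(1))\sqrt{mT}$ when $1\ll m\ll\min\{T,T/B\}$. Finally, we obtain budget-free regret under full and bandit feedback when the learner may decline an action after seeing its cost.

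## 1 Introduction

This paper concerns a learner who makes $T$ decisions under a hard budget $B$ on each of $m$ resources. In *online resource allocation* (ORA), the reward and cost functions of a round are revealed before the decision. In *online learning with resource constraints* (OLRC), feedback arrives afterwards.

On adversarial inputs, neither problem admits sublinear regret against the usual baselines (Balseiro and Gur, 2019; Immorlica et al., 2022). Stradi et al. (2025) recover sublinear regret through a *spending plan*, which divides the budget among the rounds and which the baseline must respect in expectation. Their bound is $\widetilde O(\sqrt T/\rho_{\min})$, where $\rho_{\min}$ is the smallest entry of the plan. For very imbalanced plans, which they treat as the worst case, they obtain $\widetilde O(T^{3/4}/\rho)$ with $\rho=B/T$.

A platform that issues plans should know how much each one costs to follow. We therefore ask: *what is the minimax regret of a given spending plan?* The answer is not governed by $\rho_{\min}$. A learner protects itself against fluctuations in cost by building a reserve, and it builds a reserve by giving up rounds. Every round is worth at most one unit of reward, so a reserve is cheap when a few rounds carry much of the budget. It is most expensive under the uniform plan.

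**Contributions.** Let $p_t[i]$ be the fraction of resource $i$ that the plan $\mathcal B$ assigns to round $t$. We define the *index* of the plan as

$$\mathcal I(\mathcal B):=\min_{y\in[0,1]^T}\ \sum_{t=1}^Ty_t+\sum_{i=1}^m\Big(\frac1{\epsilon_i(y)}-1\Big),\qquad \epsilon_i(y):=\sum_{t=1}^Ty_t\,p_t[i].\tag{1}$$

Here $y_t$ is the fraction of round $t$ that is given up, and $\epsilon_i(y)$ is the resulting reserve.

For ORA, we give a deterministic posted-price algorithm with expected regret at most $\mathcal I(\mathcal B)\le2\sqrt{mT}$, with no assumption on the size of budgets or costs (Theorem 3.3). Every plan forces regret $\Omega(\mathcal I(\mathcal B))$, even on a learner who knows all the distributions (Theorem 3.4). If the resources share a spending curve, the minimax regret is at least $(1-17/\sqrt m)\,\mathcal I(\mathcal B)$ (Theorem 3.5).

For OLRC, if the learner can decline an action after seeing its cost, the constraints add at most $\mathcal I(\mathcal B)$ to the regret of any unconstrained regret minimizer (Theorem 4.1).

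For costs in $[0,1]$, we determine the worst-case rate in $(T,m,B)$ up to a constant factor (Theorem 5.1), and we find the leading constant when $1\ll m\ll\min\{T,1/\rho\}$ (Theorem 5.2). The uniform plan attains both.

**Comparison with Stradi et al. (2025) and Ghuge et al. (2025).** Theorem 3.3 replaces both ORA bounds of Stradi et al. by $2\sqrt{mT}$, and Theorem 5.1 improves this further when $m>1/\rho$. The closest other result we know is the exponential pricing algorithm of Ghuge et al. (their Theorem 2.3). For independent requests, given estimates of the cumulative consumption and of the optimum, it loses an $O(\varepsilon)$ fraction of the optimum once $B=\widetilde\Omega(\varepsilon^{-2})$. In our units this is regret $\widetilde O(T/\sqrt B)$, which already avoids $\rho_{\min}$ but is linear for constant budgets. Their result allows unbounded rewards and needs small costs. Ours needs bounded rewards and allows arbitrary costs. To our knowledge, a bound free of both the budget and the cost scale is new even for i.i.d. inputs, and no plan-by-plan characterization was known.

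Our technique comes from spectral sparsification. The prices derive from a scalar version of the barrier of Batson, Spielman and Srivastava (2012), which we weight by the unspent part of the plan. The adversary of Theorem 3.5 uses polynomials of the kind introduced by Marcus, Spielman and Srivastava (2015). Appendix A gives further credit and context.

## 2 Preliminaries

The learner has an action set $\mathcal X$ containing a void action $x^\varnothing$, whose reward and cost are always zero. In round $t\in[T]$ the environment chooses a distribution, possibly as a function of the past, and draws from it a pair $f_t:\mathcal X\to[0,1]$ and $c_t:\mathcal X\to\mathbb R^m_{\ge0}$. The learner plays $x_t$, earns $f_t(x_t)$ and makes the *payment* $a_t:=c_t(x_t)$. It must ensure $\sum_ta_t[i]\le B$ for every $i$, where $B>0$ is arbitrary.

We speak of *bounded costs* when $c_t$ takes values in $[0,1]^m$, as in Stradi et al. (2025). We write $\mathbb E_t$ for the expectation given the past and the distribution of round $t$, and $e_i$ for the $i$-th unit vector. Vector inequalities are coordinatewise. We assume that the maximizers used below exist and are measurable, which is automatic for finite $\mathcal X$.

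A *spending plan* is a known sequence $\mathcal B=(B_1,\dots,B_T)$ in $\mathbb R^m_{\ge0}$ with $\sum_tB_t[i]=B$ for all $i$. We set $p_t:=B_t/B$ and $\rho:=B/T$. The plan is *uniform* if all its entries equal $\rho$.

**Performance Metrics.** A distribution $\xi$ over $\mathcal X$ *follows the plan in round $t$* if $\mathbb E_t\mathbb E_{x\sim\xi}[c_t(x)]\le B_t$. Let $\mathrm{opt}_t$ be the supremum of $\mathbb E_t\mathbb E_{x\sim\xi}[f_t(x)]$ over such $\xi$. The dynamic baseline is $\mathrm{OPT}_{\mathcal D}:=\sum_t\mathrm{opt}_t$. The fixed baseline $\mathrm{OPT}_{\mathcal H}$ is the supremum of the total expected reward of a single $\xi$ that follows the plan in all rounds. ORA and OLRC are evaluated, respectively, by

$$\mathfrak R_T:=\mathrm{OPT}_{\mathcal D}-\sum_tf_t(x_t),\qquad R_T:=\mathrm{OPT}_{\mathcal H}-\sum_tf_t(x_t).$$

The *minimax regret* $\mathfrak M(\mathcal B)$ is the infimum, over ORA algorithms, of the supremum of $\mathbb E[\mathfrak R_T]$ over finite action sets and environments. We write $\mathfrak M_1(\mathcal B)\le\mathfrak M(\mathcal B)$ for the same quantity under bounded costs.

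**The Index.** Program (1) is convex, and it depends neither on the scale of the budget nor on the order of the rounds.

**Lemma 2.1.** *The following hold.*

1. *If $m\le T$, then $\mathcal I(\mathcal B)\le2\sqrt{mT}-m$, with equality for the uniform plan. For all $m$, $\mathcal I(\mathcal B)\le T$.*
2. *If $B'_t=\sum_uD_{tu}B_u$ for a doubly stochastic matrix $D$, then $\mathcal I(\mathcal B')\ge\mathcal I(\mathcal B)$.*
3. *For $m=1$, let $h$ be the least $k$ such that the $k$ largest entries of the plan sum to at least $B/k$. Then $h-2\le\mathcal I(\mathcal B)\le2h$.*

For example, take one resource and $B_t\propto t^{-\alpha}$. The index is $\Theta(T^{(1-\alpha)/(2-\alpha)})$ for fixed $\alpha\in[0,1)$ and $O(1)$ for fixed $\alpha>1$. Along this family, the index falls as $\rho_{\min}$ falls.

**Price Rules.** A *price rule* computes $\lambda_t\in\mathbb R^m_{\ge0}$ from $a_1,\dots,a_{t-1}$. For $y\in[0,1]^T$, we call it *$(y,\Delta)$-safe* if, whenever every payment satisfies $\langle\lambda_t,a_t\rangle<1$, the prices are well defined and

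$$\sum_ta_t\le B\mathbf 1,\qquad\sum_t\big\langle\lambda_t,(1-y_t)B_t-a_t\big\rangle\le\Delta.\tag{2}$$

Rewards are at most one, so a profitable payment always satisfies $\langle\lambda_t,a_t\rangle<1$. This fact takes the place of a bound on the costs.

## 3 Online Resource Allocation

Algorithm 1 prices each resource at its remaining budget divided by the square of its reserve. It then plays the most profitable action.

> **Algorithm 1: Barrier Pricing for ORA**
>
> **Require:** plan $\mathcal B$ and $y\in[0,1]^T$ with all $\epsilon_i(y)>0$ (by default, a minimizer of (1)).
>
> For $t=1,\dots,T$:
>
> 1. Let $Q_t:=B\mathbf 1-\sum_{u<t}a_u$ and $S_t:=\sum_{u>t}(1-y_u)B_u$. Post the prices
> $$\lambda_t[i]:=\frac{Q_t[i]}{(Q_t[i]-S_t[i])^2}.\tag{3}$$
> 2. Observe $f_t,c_t$ and compute $g_t:=\max_x\{f_t(x)-\langle\lambda_t,c_t(x)\rangle\}$.
> 3. Play a maximizer if $g_t>0$, and play $x^\varnothing$ otherwise.

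### 3.1 Theoretical Results

The proofs for this section are in Appendix B. We begin with a deterministic property of the prices.

**Lemma 3.1.** *Rule (3) is $(y,\Delta)$-safe with $\Delta=\sum_i(1/\epsilon_i(y)-1)$.*

The proof tracks the ratio of the remaining plan to the reserve. In each round, the planned spending lowers this ratio by at least its price, and the actual payment raises it by at most its price. The next lemma converts safety into reward.

**Lemma 3.2.** *With any $(y,\Delta)$-safe rule in Step 1, Algorithm 1 respects the budgets and*
$$\sum_tf_t(x_t)\ge\sum_t(1-y_t)\,\mathrm{opt}_t-\Delta+\sum_t(g_t-\mathbb E_t[g_t]).$$

The two lemmas yield the regret bound.

**Theorem 3.3.** *For every plan and every environment, Algorithm 1 respects the budgets and satisfies*
$$\mathbb E[\mathfrak R_T]\le\mathcal I(\mathcal B)\le2\sqrt{mT}.$$
*For any $\delta\in(0,1)$, $\mathfrak R_T\le\mathcal I(\mathcal B)+\sqrt{(T/2)\ln(1/\delta)}$ with probability at least $1-\delta$.*

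**Remark (Two consequences).** The proof also covers a baseline whose $\xi$ depends on the realized $(f_t,c_t)$. For i.i.d. inputs and the uniform plan, that baseline is the fluid relaxation, which dominates the expected hindsight optimum. Thus i.i.d. ORA has regret at most $2\sqrt{mT}$ at every budget. Moreover, if $\mathrm{OPT}_{\mathcal D}\ge m$ is deterministic and known, then $y_t\equiv\sqrt{m/\mathrm{OPT}_{\mathcal D}}$ gives expected reward at least $(\sqrt{\mathrm{OPT}_{\mathcal D}}-\sqrt m)^2$.

### 3.2 Lower Bounds

We first show that the index is the right quantity for each individual plan.

**Theorem 3.4.** *There is an absolute constant $c>0$ with the following property. For every plan $\mathcal B$ there is a sequence of distributions, fixed in advance and known to the learner, on which every algorithm has $\mathbb E[\mathfrak R_T]\ge c\,\mathcal I(\mathcal B)$. If $\sum_iB_t[i]\le1/2$ for all $t$, the costs can be taken in $[0,1]$.*

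Hence $\mathfrak M(\mathcal B)=\Theta(\mathcal I(\mathcal B))$, and knowing every distribution improves the worst case by at most a constant factor. Under bounded costs some condition on the plan is needed, since a one-resource plan with entries in $\{0,1\}$ can be followed with no regret.

When many resources share a spending curve, even the constant in Theorem 3.3 is optimal.

**Theorem 3.5.** *If $B_t[1]=\dots=B_t[m]$ for all $t$, then*
$$\Big(1-\frac{17}{\sqrt m}\Big)\mathcal I(\mathcal B)\le\mathfrak M(\mathcal B)\le\mathcal I(\mathcal B).$$

Here the adversary adapts the costs to the remaining budgets. Measure the budgets in units of the mean cost of a request. If they do not exceed the largest zero of $(1-\frac{d}{dx})^kx^m$, the adversary can prevent the learner from serving more than $k$ requests. Up to a monomial factor this is a Laguerre polynomial, and its largest zero is close to $(\sqrt k+\sqrt m)^2$. This matches the guarantee in the remark above.

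## 4 Online Learning with Resource Constraints

In plain OLRC the budget does matter: with $K$ arms, regret of order $\mathrm{OPT}\cdot\min\{1,\sqrt{K/B}\}$ is unavoidable (Badanidiyuru et al., 2018). We show that this term disappears once the learner may refuse to pay.

In *OLRC with quotes*, the learner proposes an action $\hat x_t$ without seeing $f_t$ or $c_t$. It is told $c_t(\hat x_t)$, and then plays either $\hat x_t$ or $x^\varnothing$. Under bandit feedback it then sees only the reward it earned. Under full feedback it sees $f_t$ and $c_t$.

Let $\mathcal R^P$ be a regret minimizer on $\mathcal X$ for the relevant type of feedback. We assume $\mathbb E\sum_t(r_t(x)-r_t(\hat x_t))\le R_T^P$ for every fixed $x$, whenever the payoffs $r_t:\mathcal X\to[-1,1]$ are chosen adaptively but without seeing $\hat x_t$.

> **Algorithm 2: Barrier Pricing for OLRC with Quotes**
>
> **Require:** plan $\mathcal B$, a minimizer $y$ of (1), regret minimizer $\mathcal R^P$.
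>
> For $t=1,\dots,T$:
>
> 1. Compute $\lambda_t$ by (3). Draw an independent $Z_t\sim\mathrm{Bernoulli}(1-y_t)$.
> 2. Propose the action $\hat x_t$ selected by $\mathcal R^P$. Play it if $Z_t=1$ and $\langle\lambda_t,c_t(\hat x_t)\rangle<1$. Otherwise play $x^\varnothing$.
> 3. Give $\mathcal R^P$ the following function, or only its value at $\hat x_t$ under bandit feedback:
> $$r_t(x):=Z_t\,\mathbb 1\{\langle\lambda_t,c_t(x)\rangle<1\}\,\big(f_t(x)-\langle\lambda_t,c_t(x)\rangle\big).$$

### 4.1 Theoretical Results

The payoffs stay in $[-1,1]$ however large the prices become. Consequently, the regret of $\mathcal R^P$ enters with coefficient one. The proof is in Appendix C.

**Theorem 4.1.** *If the distributions are fixed in advance, Algorithm 2 respects the budgets and satisfies $\mathbb E[R_T]\le R_T^P+\mathcal I(\mathcal B)$.*

With $K$ arms and bandit feedback, the INF algorithm (Audibert and Bubeck, 2009) gives regret $O(\sqrt{KT}+\mathcal I(\mathcal B))$. The second term is necessary for every plan, because the baseline in the proof of Theorem 3.4 is a fixed action.

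**Remark (Bids and posted offers).** Suppose each action has a known price tag, and it either costs that tag or yields zero cost and zero reward. Bids in first-price auctions and offers in posted-price procurement are examples. Applying the test of Step 2 to the tag gives the same rewards, payments and payoffs. In these problems Theorem 4.1 therefore holds without quotes.

## 5 Extensions

We now ask how much the learner gains from the assumption that costs lie in $[0,1]$. The proofs are in Appendix D.

### 5.1 Dealing with Many Resources under Bounded Costs

In the worst case, the assumption changes the rate only when there are more than $1/\rho$ resources. Define

$$d:=\begin{cases}m&\text{if }m\rho\le1,\\ \ln(em\rho)/\rho&\text{if }m\rho>1.\end{cases}$$

**Theorem 5.1.** *Every plan satisfies $\mathfrak M_1(\mathcal B)\le\min\{T,68\sqrt{dT}\}$. If $\rho\le1/2$, the uniform plan satisfies $\mathfrak M_1(\mathcal B)\ge\frac1{12}\min\{T,\sqrt{dT}\}$, even for i.i.d. inputs from a known distribution.*

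The upper bound uses Algorithm 1 with an exponentially damped barrier.

### 5.2 The Leading Constant under Bounded Costs

The adversary of Theorem 3.5 may use large costs. A different adversary shows that the constant $2$ does not rely on them.

**Theorem 5.2.** *If $m\to\infty$, $m\rho\to0$ and $m/T\to0$, then the uniform plan has $\mathfrak M_1(\mathcal B)=(2-o(1))\sqrt{mT}$.*

By Theorem 3.3, no plan is asymptotically harder in this regime.

## References

- S. Agrawal, Z. Wang, Y. Ye. A dynamic near-optimal algorithm for online linear programming. *Operations Research*, 2014.
- Z. Allen-Zhu, Z. Liao, L. Orecchia. Spectral sparsification and regret minimization beyond matrix multiplicative updates. *STOC*, 2015.
- A. Arlotto, I. Gurvich. Uniformly bounded regret in the multisecretary problem. *Stochastic Systems*, 2019.
- J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.
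- A. Badanidiyuru, R. Kleinberg, A. Slivkins. Bandits with knapsacks. *Journal of the ACM*, 2018.
- S. Balseiro, Y. Gur. Learning in repeated auctions with budgets: Regret minimization and equilibrium. *Management Science*, 2019.
- S. Balseiro, R. Kumar, V. Mirrokni, B. Sivan, D. Wang. Robust budget pacing with a single sample. *ICML*, 2023a.
- S. Balseiro, H. Lu, V. Mirrokni. The best of many worlds: Dual mirror descent for online allocation problems. *Operations Research*, 2023b.
- J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 2012.
- M. Braverman, J. Liu, J. Mao, J. Schneider, E. Xue. A new benchmark for online learning with budget-balancing constraints. arXiv:2503.14796, 2025.
- M. Braverman, J. Liu, J. Mao, J. Schneider, E. Xue. Optimally pacing budget spending and learning. arXiv:2610.11074, 2026.
- M. Charikar, J. Steinhardt, G. Valiant. Learning from untrusted data. *STOC*, 2017.
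- N. Devanur, B. Sivan, Y. Azar. Asymptotically optimal algorithm for stochastic adwords. *EC*, 2012.
- M. Faw, S. Singla, Y. Wang. Online allocation using few samples. arXiv:2609.17343, 2026.
- R. Ghuge, S. Singla, Y. Wang. Single-sample and robust online resource allocation. *STOC*, 2025. arXiv:2505.02963.
- N. Immorlica, K. Sankararaman, R. Schapire, A. Slivkins. Adversarial bandits with knapsacks. *Journal of the ACM*, 2022.
- J. Jiang, X. Li, J. Zhang. Online stochastic optimization with Wasserstein based non-stationarity. Preprint, 2020.
- T. Kesselheim, K. Radke, A. Tönnis, B. Vöcking. Primal beats dual on online packing LPs in the random-order model. *STOC*, 2014.
- A. Marcus, D. Spielman, N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Annals of Mathematics*, 2015.
- I. Shevtsova. An improvement of convergence rate estimates in the Lyapunov theorem. *Doklady Mathematics*, 2010.
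- F. E. Stradi, M. Castiglioni, A. Marchesi, N. Gatti, C. Kroer. No-regret learning under adversarial resource constraints: A spending plan is all you need! *NeurIPS*, 2025. arXiv:2506.13244.
- G. Szegő. *Orthogonal Polynomials*, 4th edition. AMS, 1975.

# Appendix

- Appendix A places the results in the literature.
- Appendix B treats the index and proves the results of Section 3.
- Appendix C proves the result of Section 4.
- Appendix D proves the results of Section 5.
- Appendix E contains two auxiliary estimates.

## A Related Works

**Online Resource Allocation.** The standard near-optimal guarantees for stochastic inputs assume that each cost is small relative to the budget (Agrawal et al., 2014; Kesselheim et al., 2014; Balseiro et al., 2023b). So do the single-sample results of Ghuge et al. (2025) and Faw et al. (2026). The lower bounds showing that large budgets are necessary for a $(1-\varepsilon)$-approximation are consistent with Theorem 3.3, which gives such an approximation only when the optimum is large compared with $m$.

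Expected consumption already serves as advice in Devanur et al. (2012). Jiang et al. (2020) and Balseiro et al. (2023a) estimate plans from data, under a bounded reward-to-cost ratio. The fluctuation argument in Theorem 3.4 is classical (see Arlotto and Gurvich, 2019); the new step is to tune it by the dual solution of (1). The hard instance of Theorem 5.1 adapts the complementary bundles of Agrawal et al. (2014).

**Online Learning with Resource Constraints.** Braverman et al. (2025, 2026) quantify the price of competing with experts who *deviate* from a schedule, also under a reward-to-cost condition. Our question is complementary: the baseline obeys the plan, and the plan itself varies.

**Barrier Methods.** Rule (3) can be written as $S/W^2+1/W$ with $W=Q-S$, which is the form of the upper-barrier test of Batson et al. (2012). Charikar et al. (2017, Proposition 1.1) use that barrier to keep half of a heavy-tailed sample while bounding its empirical covariance. This is the closest precedent we know for Lemma 3.1. The operators $1-\partial$ and the notion of lying above the roots are taken from Marcus et al. (2015). The adversary of Theorem 5.2 uses the square-root regularizer underlying the INF algorithm, which Allen-Zhu et al. (2015) related to the same barrier.

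## B Omitted Proofs for Online Resource Allocation

### B.1 Properties of the Index

Let $F$ denote the objective of (1), with $F(y)=+\infty$ if some $\epsilon_i(y)=0$. It is lower semicontinuous and $F(\mathbf 1)=T$, so a minimizer exists.

*Proof of Lemma 2.1.* For part 1, take $y_t\equiv\sqrt{m/T}$ or $y_t\equiv1$. For the uniform plan, $F(y)=Y+mT/Y-m\ge2\sqrt{mT}-m$, where $Y=\sum_ty_t$.

For part 2, the vector $D^\top y'$ lies in $[0,1]^T$ and has the same objective value under $\mathcal B$ as $y'$ has under $\mathcal B'$.

For part 3, the indicator of the $h$ largest entries gives $\mathcal I(\mathcal B)\le2h-1$. Conversely, let $y$ be a minimizer and put $k=\lceil\max\{Y,1/\epsilon_1(y)\}\rceil$. The $\min\{k,T\}$ largest entries hold at least a fraction $\epsilon_1(y)\ge1/k$ of the budget. Hence $h\le k\le F(y)+2$. ∎

For the lower bounds, fix a minimizer $y$ of (1) and define

$$z_i:=\frac1{\epsilon_i(y)}\ge1,\qquad w_t:=\sum_iz_i^2\,p_t[i].$$

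**Lemma B.1.** *If $w_t>1$ then $y_t=1$. Moreover, $\sum_ty_t\le\sum_iz_i$ and*
$$\mathcal I(\mathcal B)=\sum_t\min\{1,w_t\}-\sum_i(z_i-1)^2.\tag{4}$$

*Proof.* We have $\partial F/\partial y_t=1-w_t$. By optimality, $w_t>1$ forces $y_t=1$, and $w_t<1$ forces $y_t=0$. Hence $\sum_ty_t\le\sum_ty_tw_t=\sum_iz_i$.

Optimality also gives $y_t(1-w_t)=\min\{1,w_t\}-w_t$. Summing over $t$ yields
$$\sum_ty_t-\sum_iz_i=\sum_t\min\{1,w_t\}-\sum_iz_i^2.$$
Substituting this into $\mathcal I(\mathcal B)=\sum_ty_t+\sum_i(z_i-1)$ gives (4). ∎

### B.2 Theoretical Guarantees of Algorithm 1

*Proof of Lemma 3.1.* Fix a resource and drop its index. Put

$$b_t:=(1-y_t)B_t,\qquad X_t:=Q_{t+1}-S_t,\qquad W_t:=Q_t-S_t,\qquad\Phi_t:=S_t/X_t.$$

Then $X_0=\epsilon(y)B>0$, $W_t=X_{t-1}+b_t$ and $X_t=W_t-a_t$.

Assume inductively that $X_{t-1}>0$. Then $Q_t\ge W_t\ge X_{t-1}>0$, so $\lambda_t=Q_t/W_t^2$ is well defined. Moreover,

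$$\Phi_{t-1}-\frac{S_t}{W_t}=\frac{Q_t}{X_{t-1}}-\frac{Q_t}{W_t}=\frac{Q_tb_t}{X_{t-1}W_t}\ge\lambda_tb_t.$$

The hypothesis on the payments gives $\lambda_ta_t<1$ in this coordinate, that is, $a_t<W_t^2/Q_t$. Therefore

$$X_t>W_t-\frac{W_t^2}{Q_t}=\frac{W_tS_t}{Q_t}\ge0.$$

This continues the induction and shows that $S_t/X_t\le Q_t/W_t$. It follows that

$$\Phi_t-\frac{S_t}{W_t}=\frac{S_t}{X_t}\cdot\frac{a_t}{W_t}\le\lambda_ta_t.$$

Subtracting, we get $\lambda_t(b_t-a_t)\le\Phi_{t-1}-\Phi_t$. Since $\Phi_0=1/\epsilon(y)-1$ and $\Phi_T=0$, summing over rounds and resources proves the second part of (2). The first part follows from $X_T=B-\sum_ta_t>0$. ∎

*Proof of Lemma 3.2.* If $g_t>0$, then $\langle\lambda_t,a_t\rangle<f_t(x_t)\le1$. Otherwise $g_t=0$ and $a_t=0$. Thus (2) applies, and in both cases $f_t(x_t)=g_t+\langle\lambda_t,a_t\rangle$.

Average the inequality $g_t\ge f_t(x)-\langle\lambda_t,c_t(x)\rangle$ over any $\xi$ that follows the plan in round $t$. The price $\lambda_t$ is determined by the past, so $\mathbb E_t[g_t]\ge\mathrm{opt}_t-\langle\lambda_t,B_t\rangle$. Because $g_t\ge0$, this implies

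$$\mathbb E_t[g_t]\ge(1-y_t)\big(\mathrm{opt}_t-\langle\lambda_t,B_t\rangle\big).$$

Summing over $t$ and applying (2) gives the claim. ∎

*Proof of Theorem 3.3.* Since $\mathrm{opt}_t\le1$, Lemmas 3.1 and 3.2 give
$$\mathfrak R_T\le\mathcal I(\mathcal B)+\sum_t(\mathbb E_t[g_t]-g_t).$$
The sum is a martingale and $g_t\in[0,1]$. Taking expectations gives the first bound, and the Azuma–Hoeffding inequality gives the second. Lemma 2.1 gives $\mathcal I(\mathcal B)\le2\sqrt{mT}$. ∎

### B.3 The Lower Bound for Every Plan

All our hard instances have a single non-void action. In each round at most one *request* arrives, described by a cost vector, and the non-void action serves it for reward $1$. If no request arrives, the reward and cost are zero. The expected cost offered in round $t$ is always at most $B_t$, so the baseline serves every request. The expected regret is therefore the expected number of unserved requests.

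*Proof of Theorem 3.4.* We do not optimize constants. Let

$$z_0:=10^4,\qquad U:=\{i:z_i\ge z_0\},\qquad v_t:=\sum_ip_t[i],\qquad\Gamma:=\sum_t\min\{1,v_t\}.$$

*Instance 1.* Fix $\theta\in(1,2]$. In round $t$, a request of cost $\theta Be_i$ arrives with probability $p_t[i]/(\theta\max\{1,v_t\})$. No request is affordable, so the regret is $\Gamma/\theta$. Letting $\theta\downarrow1$ also shows that $\mathfrak M(\mathcal B)\ge\Gamma$.

*Instance 2.* Fix $U'\subseteq U$. Rounds with $w_t>1$ are empty. In any other round, for each $i\in U'$, a request of cost $\frac{3B}{2z_i^2}e_i$ arrives with probability $\frac23z_i^2p_t[i]$. These probabilities sum to at most $2/3$.

The number $N_i$ of requests for resource $i$ is a sum of independent Bernoulli variables, each with mean at most $2/3$. By Lemma B.1, the empty rounds hold at most a fraction $\epsilon_i(y)=1/z_i$ of resource $i$. The mean $\mu_i$ and variance $\sigma_i^2$ of $N_i$ thus satisfy

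$$\mu_i\ge\tfrac23(z_i^2-z_i),\qquad\sigma_i^2\ge\mu_i/3\ge z_i^2/9.$$

At most $\frac23z_i^2\le\mu_i+2\sigma_i$ of these requests can be served.

By the Berry–Esseen theorem (Shevtsova, 2010), the distribution function of a standardized sum of independent Bernoulli variables with total variance $\sigma^2$ is uniformly within $1/\sigma$ of the standard normal one. Hence
$$\Pr(N_i>\mu_i+3\sigma_i)\ge0.0013-3/z_0=10^{-3}.$$
On this event, at least $\sigma_i\ge z_i/3$ requests for resource $i$ go unserved. The regret is at least $\sum_{i\in U'}z_i/3000$.

*Unbounded costs.* We have $\min\{1,w_t\}\le\sum_{i\in U}z_i^2p_t[i]+z_0^2\min\{1,v_t\}$. By (4),

$$\mathcal I(\mathcal B)\le2\sum_{i\in U}z_i+z_0^2\,\Gamma.$$

So either Instance 1, or Instance 2 with $U'=U$, proves the first claim.

*Bounded costs.* If $B<1$, both instances have costs in $[0,1]$ once we take $\theta\le1/B$. Now let $B\ge1$ and $\sum_iB_t[i]\le1/2$. Put $J:=\{i:z_i^2<3B/2\}$. By Lemma B.1,

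$$\sum_{i\in J}z_i=\sum_ty_t\sum_{i\in J}z_i^2p_t[i]\le\frac34\sum_ty_t\le\frac34\sum_iz_i.$$

Consequently,

$$\mathcal I(\mathcal B)\le2\sum_iz_i\le8\sum_{i\notin J}z_i\le8\sum_{i\in U\setminus J}z_i+8z_0m.$$

Instance 2 with $U'=U\setminus J$ has costs in $[0,1]$ and accounts for the first term.

For the second term, let a request of cost $e_i$ arrive in round $t$ with probability $B_t[i]$. Now $N_i$ has mean $B$ and variance at least $1/2$. Lemma E.1 gives $\mathbb E(N_i-B)^+=\frac12\mathbb E|N_i-B|\ge1/8$, so the regret is at least $m/8$. One of these two instances proves the second claim. ∎

### B.4 The Sharp Lower Bound

Define polynomials on $\mathbb R^m$ by

$$P_k(r):=\Big(1-\sum_i\partial_i\Big)^k\prod_ir_i.$$

Each is affine in every coordinate. Let $A_k:=\{r:P_k(r')>0\text{ for all }r'\ge r\}$ be the set of points above the roots of $P_k$.

**Lemma B.2.** *Suppose the budget vector $r$ is not in $A_k$. Then an adaptive adversary can send requests, each with conditional mean cost at most $\mathbf 1$, so that at most $k$ are ever served, however many are sent.*

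*Proof.* We use induction on $k$. If $r\notin A_0$, then some $r_i\le0$, and requests of cost $\mathbf 1$ are unaffordable.

Let $k\ge1$. If $r\notin A_{k-1}$, the induction hypothesis applies directly. Otherwise choose $r'\ge r$ with $P_k(r')\le0$, and put
$$\pi_i:=\frac{\partial_iP_{k-1}(r')}{P_{k-1}(r')}.$$
The denominator is positive because $r\in A_{k-1}$. Since $P_{k-1}$ is affine and positive along the ray $r'+\mathbb R_{\ge0}e_i$, we have $\pi_i\ge0$. The inequality $P_k(r')\le0$ says that $\sum_j\pi_j\ge1$.

Until a request is served, the adversary sends cost $e_i/\pi_i$ with probability $\pi_i/\sum_j\pi_j$, for each $i$ with $\pi_i>0$. The mean cost is at most $\mathbf 1$.

By affinity, $P_{k-1}(r'-e_i/\pi_i)=0$. So after a request for resource $i$ is served, the new budget vector $r-e_i/\pi_i$ lies below a zero of $P_{k-1}$. It is therefore outside $A_{k-1}$, and the induction hypothesis applies. ∎

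*Proof of Theorem 3.5.* The upper bound is Theorem 3.3. For the lower bound, note that all $z_i$ equal a common value $z$. Put $s:=\sqrt m\,(z-1)$.

If $s<8$, then (4) gives $\mathcal I(\mathcal B)\le z^2\Gamma$. Instance 1 then yields
$$\mathfrak M(\mathcal B)\ge z^{-2}\,\mathcal I(\mathcal B)\ge(1-16/\sqrt m)\,\mathcal I(\mathcal B).$$

If $s\ge8$, let $L:=mz^2$ and $k:=\lceil(s+6)^2\rceil$, so that $k\le s^2+17s$. Since $P_k(x\mathbf 1)=(1-\frac d{dx})^kx^m$, Lemma E.2 provides a zero $x$ of this polynomial with
$$\sqrt x\ge\sqrt k+\sqrt m-6\ge\sqrt L.$$
Thus $L\mathbf 1\notin A_k$.

Measure costs in units of $B/L$. The budgets become $L\mathbf 1$, and the plan for round $t$ becomes $w_t\mathbf 1$. In round $t$, with probability $\min\{1,w_t\}$, send the next request of the adversary of Lemma B.2. Otherwise send nothing. The mean cost respects the plan, and at most $k$ requests are served. By (4),

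$$\mathbb E[\mathfrak R_T]\ge\sum_t\min\{1,w_t\}-s^2-17s=\mathcal I(\mathcal B)-17s.$$

Finally, (1) gives $\mathcal I(\mathcal B)\ge m(z-1)=\sqrt m\,s$, so $17s\le17\,\mathcal I(\mathcal B)/\sqrt m$. ∎

## C Omitted Proofs for OLRC

*Proof of Theorem 4.1.* Every payment satisfies $\langle\lambda_t,a_t\rangle<1$, so (2) holds with the $\Delta$ of Lemma 3.1. In particular, $\sum_t\langle\lambda_t,(1-y_t)B_t\rangle\le\Delta+T$, and the expectations below are finite. The value $r_t(\hat x_t)$ is available under bandit feedback, because it is zero whenever the proposal is declined.

We have $f_t(x_t)=r_t(\hat x_t)+\langle\lambda_t,a_t\rangle$. The indicator in $r_t$ removes only nonpositive values, so
$$r_t(x)\ge Z_t\big(f_t(x)-\langle\lambda_t,c_t(x)\rangle\big)\qquad\text{for all }x.$$

Let $\xi$ follow the plan in all rounds, and let $\phi_t\le1$ be its expected reward in round $t$. Averaging the guarantee of $\mathcal R^P$ over $x\sim\xi$ gives

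$$\mathbb E\sum_tr_t(\hat x_t)\ge\sum_t(1-y_t)\phi_t-\mathbb E\sum_t\langle\lambda_t,(1-y_t)B_t\rangle-R_T^P.$$

Add $\mathbb E\sum_t\langle\lambda_t,a_t\rangle$ to both sides and use (2). This yields
$$\mathbb E\sum_tf_t(x_t)\ge\sum_t\phi_t-\sum_ty_t-\Delta-R_T^P=\sum_t\phi_t-\mathcal I(\mathcal B)-R_T^P.$$
Taking the supremum over $\xi$ proves the theorem. ∎

## D Omitted Proofs for Bounded Costs

### D.1 Many Resources

*Proof of Theorem 5.1, upper bound.* The bound $T$ is trivial, and Theorem 3.3 covers $m\rho\le1$. For $m\rho>1$, define $\gamma>0$ by $\gamma^2B=500\ln(em\rho)$. We show that the expected regret is at most $3\gamma T\le68\sqrt{dT}$. This is trivial unless $\gamma\le1/2$, which we assume.

Let $V(w):=(B/w)e^{-\gamma w/4}$. This function is convex and decreasing on $w>0$, with
$$|V'(w)|=\Big(\frac B{w^2}+\frac{\gamma B}{4w}\Big)e^{-\gamma w/4}.$$
For each resource, dropping its index, set

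$$X_0:=\gamma B,\qquad W_t:=X_{t-1}+(1-\gamma)B_t,\qquad\lambda_t:=(1+\gamma)|V'(W_t)|,\qquad X_t:=W_t-a_t.$$

Suppose that $X_{t-1}>0$, $a_t\le1$ and $\lambda_ta_t<1$. We claim that $a_t\le\gamma W_t/8$. Otherwise $W_t<8/\gamma$, and we reach the contradiction

$$\lambda_ta_t>\frac{\gamma W_t}8\cdot\frac{B}{e^2W_t^2}>\frac{\gamma^2B}{64e^2}>1.$$

The claim gives $X_t>0$ and
$$|V'(X_t)|\le(1-\gamma/8)^{-2}e^{\gamma/4}\,|V'(W_t)|\le\lambda_t.$$
The last step holds because $(1-\gamma/8)^{-2}e^{\gamma/4}$ is convex in $\gamma$, equals $1$ at $\gamma=0$, and is below $2$ at $\gamma=1$. Convexity of $V$ now gives

$$V(X_t)-V(W_t)\le\lambda_ta_t,\qquad V(X_{t-1})-V(W_t)\ge\frac{1-\gamma}{1+\gamma}\lambda_tB_t\ge(1-2\gamma)\lambda_tB_t.$$

These inequalities telescope, and $X_T=B-\sum_ta_t>0$. So, for payments in $[0,1]^m$, the rule is $(y,\Delta)$-safe with $y_t\equiv2\gamma$ and

$$\Delta=mV(\gamma B)=\frac m\gamma e^{-\gamma^2B/4}\le\frac1{\gamma\rho}=\frac{\gamma T}{\gamma^2B}\le\gamma T.$$

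Lemma 3.2 bounds the expected regret by $2\gamma T+\Delta\le3\gamma T$. ∎

*Proof of Theorem 5.1, lower bound.* For $m=1$, send a request of cost $2\rho$ with probability $1/2$ in each round. At most $T/2$ requests can be served. Lemma E.1, applied to a sum of $T$ random signs, gives regret at least $\sqrt T/8$.

For $m\ge2$, let
$$G:=\min\{\lfloor m/2\rfloor,\lfloor1/(2\rho)\rfloor\},\qquad k:=\lfloor\log_2(m/G)\rfloor\ge1,\qquad n:=Gk.$$
If $m\rho\le1$, then $n\ge m/3$. Otherwise $G\ge1/(4\rho)$ and $k\ge\frac12\log_2(2m\rho)\ge\frac12\ln(em\rho)$. In both cases $n\ge d/8$.

Use $G2^k\le m$ of the resources, indexed by $(g,\omega)\in[G]\times\{0,1\}^k$. Every round has a request of a uniformly random type $(g,j,b)\in[G]\times[k]\times\{0,1\}$. It costs $2G\rho\le1$ on each resource $(g,\omega)$ with $\omega_j=b$, and nothing elsewhere. Each of these resources has mean cost $\rho$ per round and can support at most $T/(2G)$ requests.

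Let $N_{gjb}$ count the requests of type $(g,j,b)$. For each $g$, consider the resource whose $\omega_j$ is the more frequent bit for every $j$. It shows that at least $\sum_j\max_bN_{gjb}-T/(2G)$ requests of group $g$ go unserved. Summed over $g$, this equals $\frac12\sum_{g,j}|N_{gj0}-N_{gj1}|$.

Each difference is a sum of independent centered variables in $[-1,1]$ with total variance $T/n$. By Lemma E.1, the regret is at least $\frac14\min\{T,\sqrt{nT}\}\ge\frac1{12}\min\{T,\sqrt{dT}\}$. ∎

### D.2 The Leading Constant

*Proof of Theorem 5.2.* The upper bound is Theorem 3.3. Fix $\theta\in(0,1/10)$, and assume $m\ge\theta^{-4}$ and $m\rho\le\theta^3$. Measure costs in units of $\rho$. The budgets become $T\mathbf 1$, the plan becomes $\mathbf 1$ per round, and costs up to $m/\theta^3$ are allowed.

*The adversary.* For $u$ in the probability simplex on $[m]$, let $q(u):=(1-\theta^3)u+\theta^3\mathbf 1/m$. Define

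$$\Psi_n(r):=\min_u\Big\{\langle q(u),r\rangle-2\sqrt n\sum_j\sqrt{u_j}\Big\}.$$

With $n$ rounds and budgets $r$ remaining, let $u$ be the minimizer and $q:=q(u)$. All $u_j$ are positive, because the square root has infinite slope at zero. The adversary sends a request of cost $e_i/q_i$ with probability $q_i$. These costs are allowed and have mean $\mathbf 1$, so $\mathrm{OPT}_{\mathcal D}=T$.

*The effect of serving a request.* Let $n\ge n_0:=4m/\theta^4$. Call $i$ *good* if $\theta^2/m\le u_i\le m^{-1/2}$. For a good $i$, put
$$\beta:=2/\sqrt{nu_i}\le\theta,\qquad u':=u+\beta u_i(e_i-u).$$
The first-order term at the interior minimizer $u$ vanishes. Hence the objective defining $\Psi_n(r-e_i/q_i)$, evaluated at $u'$, equals

$$\Psi_n(r)+\sqrt n\sum_j\frac{\big(\sqrt{u'_j}-\sqrt{u_j}\big)^2}{\sqrt{u_j}}-\frac{q_i(u')}{q_i}.$$

We bound the terms as follows:

- The index $j=i$ contributes at most $\sqrt n\,\beta^2\sqrt{u_i}/4=\beta/2$.
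- The other indices contribute at most $\sqrt{nm}\,\beta^2u_i^2=2\beta u_i^{3/2}\sqrt m\le2\theta\beta$.
- Since $q_i\le(1+\theta)u_i$ and $u_i\le\theta^2$, we have $q_i(u')/q_i=1+(1-\theta^3)\beta u_i(1-u_i)/q_i\ge1+(1-2\theta)\beta$.

The objective at $u'$ is therefore at most $\Psi_n(r)-1-s_i$, where $s_i:=(1-8\theta)/\sqrt{nu_i}\in[0,\theta]$. For every other $i$, the same bound holds with $s_i:=0$ and $u':=u$.

*One round.* Let $H:=\sum_j\sqrt{u_j}\le\sqrt m$ and $\delta_n:=2(\sqrt n-\sqrt{n-1})$. Let $\chi$ indicate that the request is served, and let $r'$ be the new budget vector. Evaluate the objective of $\Psi_{n-1}(r')$ at $u'$ if $\chi=1$, and at $u$ otherwise. Using $\sum_j\sqrt{u'_j}\le H+1$ and $\chi s_i\ge s_i-\theta(1-\chi)$, we obtain

$$\Psi_{n-1}(r')-\Psi_n(r)\le-\chi+\theta(1-\chi)-s_i+\delta_n(H+1).$$

The indices that are not good contribute at most $\theta\sqrt m+m^{1/4}\le2\theta\sqrt m$ to $H$. Also $n^{-1/2}\ge(1-\theta)\delta_n$. Thus

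$$\sum_iq_is_i\ge(1-10\theta)\,\delta_n\sum_{i\text{ good}}\sqrt{u_i}\ge\delta_n(H-12\theta\sqrt m).$$

Since $1\le\theta\sqrt m$, the expected change of $\Psi$ in a round with $n\ge n_0$ is at most
$$\mathbb E[-\chi+\theta(1-\chi)]+13\theta\sqrt m\,\delta_n.$$
For $n<n_0$, evaluating at $u$ bounds the change by $-\chi+\sqrt m\,\delta_n$. The terms $\sqrt m\,\delta_n$ of these rounds sum to at most $2\sqrt{mn_0}=4m/\theta^2$.

*Summing over rounds.* We have $\Psi_T(T\mathbf 1)=T-2\sqrt{mT}$ and $\sum_{n\le T}\delta_n=2\sqrt T$. The final value $\Psi_0$ is nonnegative because the budgets are respected. Hence

$$(1+\theta)\,\mathbb E[\mathfrak R_T]\ge(2-26\theta)\sqrt{mT}-4m/\theta^2.$$

In the stated limit, the assumptions on $m$ and $\rho$ eventually hold for each fixed $\theta$, and $m=o(\sqrt{mT})$. Letting $\theta\downarrow0$ completes the proof. ∎

## E Technical Lemmas

Both estimates are standard, and we include short proofs.

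**Lemma E.1.** *If $Z$ is a sum of independent centered variables in $[-1,1]$ with total variance $v$, then $\mathbb E|Z|\ge\frac12\min\{v,\sqrt v\}$.*

*Proof.* Expanding the fourth power gives $\mathbb EZ^4\le v+3v^2$. Hölder's inequality gives $v^3\le(\mathbb E|Z|)^2\,\mathbb EZ^4$. Hence $\mathbb E|Z|\ge v/\sqrt{1+3v}\ge\frac12\min\{v,\sqrt v\}$. ∎

**Lemma E.2.** *For $k,m\ge1$, the polynomial $(1-\frac d{dx})^kx^m$ has a zero $x>0$ with $\sqrt x\ge\sqrt k+\sqrt m-6$.*

*Proof.* Let $n:=\min\{k,m\}$, $N:=\max\{k,m\}$ and $\alpha:=N-n$. The polynomial equals

$$\sum_{j=0}^n(-1)^j\binom kj\binom mj\,j!\,x^{m-j}=(-1)^nn!\,x^{m-n}L_n^{(\alpha)}(x),$$

where $L_n^{(\alpha)}$ is the Laguerre polynomial. By the three-term recurrence (Szegő, 1975, Section 5.1), the zeros of $L_n^{(\alpha)}$ are the eigenvalues of a symmetric tridiagonal matrix. Its diagonal entries are $2j+\alpha+1$ for $0\le j<n$, and its off-diagonal entries are $\sqrt{j(j+\alpha)}$ for $1\le j<n$. Let $x>0$ be the largest eigenvalue.

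Put $\ell:=\lceil\sqrt n\rceil\le\min\{n,2\sqrt n\}$. In the last $\ell\times\ell$ block, the diagonal entries are at least $n+N-2\ell$ and the off-diagonal entries are at least $(1-\ell/n)\sqrt{nN}$. Write $A:=\sqrt n+\sqrt N$. The Rayleigh quotient of the indicator vector of this block gives

$$x\ge n+N-2\ell+2\Big(1-\frac1\ell\Big)\Big(1-\frac\ell n\Big)\sqrt{nN}\ge A^2-4\sqrt n-6\sqrt N\ge A^2-6A.$$

If $A\ge6$, the right side is at least $(A-6)^2$. If $A<6$, the claim is trivial. ∎
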